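# When Rote Learning Is Nearly Optimal: Lower Bounds for EBL on Redundant Disjunctive Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based learning (EBL) rests on the hope that a modest amount of learned knowledge can speed up many different queries. This paper proves that, on some redundant disjunctive knowledge bases, it cannot. We assume unit-cost steps, rules that pass their arguments unchanged, and independent lookups that rarely succeed.

We first consider systems which, like PROLOG without tabling, treat a subgoal in the same way wherever it arises. For every $\varepsilon>0$ there are $\delta>0$ and knowledge bases with $n$ queries and at most $n^{1+\varepsilon}$ rules, on which PROLOG takes $O(n)$ steps per query and the best strategy takes at most $n^{1-\delta}$. Any such system that achieves expected cost even $n^{1-\varepsilon\delta}$ on every query has size at least $n^{2-\varepsilon}$, although it may use invented predicates, conjunctions and randomization.

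We then give each query its own strategy, over any sound disjunctive rule base. On a second family, storing all direct rules yields a polynomial speedup at a polynomial increase in size. There, speeding up any set of queries by more than a fixed constant factor takes as many rules, up to a constant, as storing all of their direct rules. Neither bound uses a complexity assumption.

## 1 Motivation

A backward-chaining system wastes time when it reaches one lookup along several routes. Consider these rules:

    Relative(p q) => Contact(p q)      Housemate(p q) => Contact(p q)
    Sibling(p q)  => Relative(p q)     Spouse(p q)    => Housemate(p q)
    Spouse(p q)   => Relative(p q)     Lodger(p q)    => Housemate(p q)

On a failing `Contact` query, PROLOG looks up `Spouse` twice. A good strategy skips the second attempt. We cannot delete the offending rule, though, since `Housemate` queries need it.

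One remedy is to rewrite the rules so that a single control regime suits every query. Another is to give each query its own strategy, and to shorten derivations with learned rules. Either can be achieved by *rote*: store a direct rule, such as `Lodger => Contact`, for every query and every lookup relevant to it. But this table can be quadratically larger than the knowledge base. The purpose of learning is to obtain the speedup more cheaply, by sharing what is learned among queries.

[Greiner and Likuski, 1989] introduced the framework used here. They showed that a direct rule never hurts the optimal strategy for one query in an irredundant knowledge base. They also observed that, with redundancy, the optimal strategy for a goal need not "honor" the ordering, or even the rules, that are optimal for its subgoals. This leaves open how much is lost by honoring them anyway, and whether suitable learned rules can recover the loss. Work on the *utility problem* [Minton, 1988; Gratch and DeJong, 1992] studies how to select beneficial modifications. Our question is whether a small, effective set of modifications exists at all.

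The closest earlier results lie outside machine learning. Those of [Find et al., 2016] imply that a rule base of size $O(n)$ can require $\Omega(n^{3/2}/\log^2 n)$ rules in every irredundant equivalent. Their example has only logarithmically many derivations per lookup, so it gives no polynomial slowdown. [Hesse, 2003] showed that few added rules cannot make *all* derivations short, and [Bernstein et al., 2026] extended this to invented predicates. But a few long derivations need not matter to a strategy that must perform many lookups in any case.

This paper proves lower bounds on expected cost for both remedies. Section 2 defines the models. Section 3 states and proves the two theorems. Section 4 discusses their meaning for EBL systems, and their limits.

## 2 Framework

This section describes rule bases, and then the two kinds of control.

**Rule Bases:** Every rule has the form $V(\bar x)\Rightarrow U(\bar x)$, and queries are ground. A rule base is thus a directed graph, with an arc from $U$ to $V$ for each rule. Some nodes are *queries*. Others are *base predicates*; only these occur in the data base, and no rule concludes one.

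A *derivation* is a path from a query to a base predicate. Let $A(q)$ be the set of base predicates that $q$ reaches, which we call *relevant* to $q$. The answer to $q$ is "Yes" exactly when one of them is in the data base. The *rote table* consists of the direct rules $f\Rightarrow q$, for all $q$ and $f\in A(q)$.

A second rule base $H$, with the same queries and base predicates, is *sound* if each query $q$ reaches no base predicate outside $A(q)$ in $H$. Its other nodes are arbitrary. So $H$ may add rules, delete rules and invent predicates.

If there are $b$ base predicates, each is in the data base independently with probability $1/(2b)$. We use only the consequence that the data base is empty with probability at least $1/2$.

**Derivation Strategies:** A strategy for $q$ is a sequence of unit-cost steps. A *reduction* follows an arc from $q$ or from a node already reached. A *lookup* tests a base predicate already reached. Execution stops at the first successful lookup. The strategy is *complete* if it includes a lookup of every member of $A(q)$. Its expected cost is at least half of its length.

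**Shared Programs:** A *shared program* is a list of procedures, without arguments or memory, each returning "Yes" or "No". Each procedure has one of these forms, where $u,v,v'$ are earlier procedures:

- return a constant;
- look up a given base predicate;
- call $u$, then return the result of calling $v$ if $u$ said "Yes", and of calling $v'$ otherwise;
- toss a fresh coin of a given bias, and return the result of calling $v$ or $v'$ accordingly.

Its *size* is the number of procedures. It *answers* $q$ if a designated procedure returns the answer to $q$ with probability at least $2/3$ on every data base. We charge it only for the lookups it executes.

This model honors decisions in the sense above, as a procedure behaves identically for all of its callers. It includes PROLOG on any nonrecursive rule base, under any rule ordering, with size linear in the number of rules. It also expresses conjunctive and negated conditions, and it may look up irrelevant predicates. It cannot remember which subgoals have already failed.

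## 3 Limits of Learning in a Redundant KB

Subsection 3.1 treats shared programs, and Subsection 3.2 treats separate strategies. Notation is local to each subsection, and $[m]=\{1,\dots,m\}$.

### 3.1 One Program for All Queries

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $\delta\in(0,\varepsilon)$ such that, for infinitely many $n$, some rule base with $n$ queries, $n$ base predicates and at most $n^{1+\varepsilon}$ rules has the following properties.*

*(a) Every derivation has two arcs. Every query has a complete strategy of at most $n^{1-\delta}$ steps, and PROLOG takes $O(n)$ steps on the given rules.*

*(b) Any shared program that answers $h$ of the queries, each at expected cost at most $n^{1-\varepsilon\delta}$, has size at least $h\,n^{1-\varepsilon}$.*

The size bound is nearly tight, since rote achieves cost $n^{1-\delta}$ with size $O(hn^{1-\delta})$. The cost threshold is nearly tight, since the unmodified rules achieve $O(n)$.

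Call a pair $(q,f)$ *hard* if it has exactly one derivation. Work shared by many queries forms a large *rectangle*, that is, a set of queries times a set of lookups. We arrange that hard pairs are scarcely denser in any large rectangle than they are overall. Covering them with shared work then costs almost as much as covering every pair.

Several ingredients are borrowed. Unique intersections are the hard instances in the rectangle bounds of [Razborov, 1992; Klauck, 2010]. Lemma 1 uses the presampling idea of [Unruh, 2007], and Chebyshev polynomials are used as in [Nisan and Szegedy, 1994]. Lemma 4 is a weighted relative of the Mehlhorn–Pippenger argument; see [Jukna and Sergeev, 2013].

**Use Many Small Blocks:** Put $\eta=\varepsilon/50$ and $C=2\ln(1/\eta)$. For an integer $w$, set
$$m=w^6,\qquad L=\lceil w^{2/3}\rceil,\qquad R=(wm+1)^{2L+1},\qquad N=\lfloor e^{\eta w/(4C)}\rfloor .$$
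We fix $w$ sufficiently large in terms of $\varepsilon$. As $\ln R=o(w)$, we may assume
$$(eR)^6\le N^{\varepsilon}. \tag{1}$$
Let $n=N^d$, where $d\to\infty$, and let $\delta=\ln(3/2)/\ln N$. Then $\delta<\varepsilon$ and $n^{-\delta}=(2/3)^d$. Implied constants may depend on $\varepsilon$.

A *cell* is an element of $[w]\times[m]$. Let $\Sigma=[m]^w$; the cells *of* $x\in\Sigma$ are the $w$ pairs $(i,x_i)$. Let $\Gamma$ be the set of maps from cells to $[w]$. Let $j(x,y)$ count the cells of $x$ on which $y\in\Gamma$ equals 1. All of these spaces carry uniform measure. For fixed $x$, the variable $j$ is binomial with parameters $w$ and $1/w$. Thus
$$\mathbb E j=1,\qquad \Pr[j=1]\ge 1/e,\qquad \Pr[j\ge1]\le0.64. \tag{2}$$

Give the $n$ queries independent uniform labels $x=(x^1,\dots,x^d)\in\Sigma^d$. Give the $n$ base predicates independent uniform labels $y\in\Gamma^d$. There is an intermediate predicate for each tuple of cells $(c_1,\dots,c_d)$. A query labeled $x$ has an arc to this tuple if each $c_b$ is a cell of $x^b$. The tuple has an arc to a base predicate labeled $y$ if $y^b(c_b)=1$ for each $b$.

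By (1), there are at most $2n(wm)^d\le n^{1+\varepsilon}$ rules. A pair with labels $x,y$ has exactly $\prod_b j(x^b,y^b)$ derivations.

**No Large Rectangle Favors Hard Pairs:** We start with one block.

**Lemma 1.** *If $U\subseteq\Sigma$ and $V\subseteq\Gamma$ each have measure at least $e^{-w}$, then $j=1$ on at most a fraction $1/e+\eta$ of $U\times V$.*

*Proof.* Let $y$ be uniform on $V$. For a set $J$ of cells, put $D(J)=|J|\ln w-\mathrm H(y_J)$, where $\mathrm H$ is entropy. Then $D$ is nondecreasing and $0\le D\le w$.

Start with $J=\emptyset$. While adding some set of at most $w$ cells raises $D(J)$ by more than $1/w$, add it. This ends within $w^2$ rounds, so $|J|\le w^3$.

Call $x$ *bad* if at least $w/\ln w$ of its cells lie in $J$. The cells of a uniform $x$ lie in $J$ independently, each with probability at most $w^{-3}$. So bad points have measure at most $2^we^{-3w}\le e^{-2w}$, and form at most a fraction $e^{-w}$ of $U$.

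Fix any other $x$, and let $I$ be its cells outside $J$. Compare the law of $(y_J,y_I)$ with the law obtained by replacing $y_I$ with independent uniform values. The relative entropy of the first from the second is $D(J\cup I)-D(J)\le1/w$. By Pinsker's inequality, their total variation distance is at most $w^{-1/2}$.

Under the second law, $j$ is a function of $y_J$ plus an independent binomial variable with parameters $|I|$ and $1/w$. As $w\to\infty$ we have $|I|/w\to1$ uniformly, so this binomial tends to the Poisson law of mean 1. That law gives no value a probability above $1/e$. Hence $\Pr[j=1]\le1/e+o(1)$. ∎

Next we bound the indicator of $j=1$ by a function of low rank. With $T_L$ the Chebyshev polynomial, let
$$\Phi(j)=j\cdot\frac{T_L\big(1+(2-j)/w\big)^2}{T_L(1+1/w)^2}.$$
Then $\Phi(0)=0$ and $\Phi(1)=1$. Also $0\le\Phi(j)\le\eta$ for $2\le j\le w$, since $|T_L|\le1$ on $[-1,1]$ and $T_L(1+1/w)\ge\frac12(1+w^{-1/2})^L$.

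Put $K_0(x,y)=\Phi(j(x,y))$. The matrix $j$ is a sum of $wm$ rank-one matrices, one per cell, and $\Phi$ has degree $2L+1$. So $K_0$ has rank at most $R$. On $\Sigma^d\times\Gamma^d$, define
$$K(x,y)=\prod_b K_0(x^b,y^b),\qquad \tau=e^{-(1-18\eta)d}.$$
The matrix $K$ has rank at most $R^d$, takes values in $[0,1]$, and equals 1 on the labels of hard pairs.

**Lemma 2.** *If $U\subseteq\Sigma^d$ and $V\subseteq\Gamma^d$ each have measure at least $n^{-2}$, then the average of $K$ on $U\times V$ is at most $\tau$.*

*Proof.* Let $p=1+C/w$ and $\theta=1/e+6\eta\le e^{-1+17\eta}$. We first show that nonnegative functions $F$ on $\Sigma$ and $G$ on $\Gamma$ satisfy
$$\mathbb E[F K_0 G]\le\theta\,\|F\|_p\|G\|_p. \tag{3}$$
Normalize both norms to 1, so that $\mathbb EF,\mathbb EG\le1$. Write $F=\int_0^\infty\mathbf 1[F>t]\,dt$. Let $F_0$ collect the levels $t\le e^{w/2}$ at which $\{F>t\}$ has measure at least $e^{-w}$. Then
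$$\mathbb E(F-F_0)\le e^{-w/2}+\mathbb E\big[F\,\mathbf 1[F>e^{w/2}]\big]\le e^{-w/2}+e^{-(p-1)w/2}\le2\eta .$$
Define $G_0$ likewise. Lemma 1, applied to each pair of level sets, gives $\mathbb E[F_0K_0G_0]\le1/e+2\eta$. The discarded parts contribute at most $4\eta$. This proves (3).

The usual tensorization argument now gives $\mathbb E[FKG]\le\theta^d\|F\|_p\|G\|_p$ on $d$ blocks. Indeed, fix $x^1,y^1$ and apply the bound for $d-1$ blocks. Then, as $K_0\ge0$, apply (3) to the functions $\|F(x^1,\cdot)\|_p$ and $\|G(y^1,\cdot)\|_p$.

Taking the indicators of $U$ and $V$, the average is at most $\theta^d n^{4(1-1/p)}\le\theta^d n^{4C/w}\le(\theta e^\eta)^d\le\tau$. ∎

**Pass to the Sampled Rule Base:** Low rank lets us transfer this bound to quite small sets of actual queries and base predicates.

**Lemma 3.** *For some integer $s\ge2$ with $s=O(n^{\varepsilon/6})$, the following hold with probability tending to 1.*

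*(i) Every query has at least $ne^{-d}/2$ hard pairs, at most $2n(0.64)^d$ relevant base predicates, and at most $2n$ derivations.*

*(ii) In every rectangle with at least $s$ queries and at least $s$ base predicates, the fraction of hard pairs is at most $3\tau$.*

*Proof.* For a fixed query, each count in (i) is a sum of $n$ independent terms in $[0,w^d]$. By (1), $(ew)^d\le n^{1/6}$. So (2), Hoeffding's inequality and a union bound give (i).

For (ii), call a set a *halfspace* if it has one of two forms:

- $\{x:\varphi(x)>\tau\}$, with $\varphi$ in the column span of $K$;
- $\{y:\psi(y)>2\tau\}$, with $\psi$ in the row span of $K$.

Each family has VC-dimension at most $R^d+1$, on a domain of size $n^{O(1)}$. By [Sauer, 1972], there are $n^{O(R^d)}$ halfspaces. A fixed set of measure below $n^{-2}$ receives $s_0$ of the $n$ samples with probability at most $n^{-s_0}$. So for some $s_0=O(R^d)$, with probability tending to 1, every halfspace of measure below $n^{-2}$ receives fewer than $s_0$ samples. Put $s=\lceil s_0/\tau\rceil=O((eR)^d)=O(n^{\varepsilon/6})$.

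Let $X$ be a set of at least $s$ queries. Let $\psi(y)$ be the average of $K(\cdot,y)$ over their labels, and let $V=\{\psi>2\tau\}$. We claim that $V$ has measure below $n^{-2}$.

Otherwise, let $\varphi(x)$ be the average of $K(x,\cdot)$ over $V$. By Lemma 2, the halfspace $\{\varphi>\tau\}$ has measure below $n^{-2}$. So the average of $\varphi$ over $X$ is at most $\tau+s_0/s\le2\tau$. But this is also the average of $\psi$ over $V$, which exceeds $2\tau$. This proves the claim.

Hence $V$ receives fewer than $s_0$ samples. The average of $\psi$ over any $s$ or more base predicates is therefore at most $2\tau+s_0/s\le3\tau$. Since $K\ge0$, and $K=1$ on hard pairs, (ii) follows. ∎

**Small Programs Consist Mostly of Large Rectangles:** Fix a shared program of size $S$, and $h$ queries that it answers. Let $B(q,f)$ be the expected number of lookups of $f$ when it runs for $q$ on the empty data base.

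**Lemma 4.** *We can write $B=B_1+B_2$, where $B_1$ is a nonnegative combination of indicators of rectangles with both sides at least $s$, and $B_2\ge0$ has at most $hs+3s^2S$ nonzero entries.*

*Proof.* Call a vector *smooth* if it is a nonnegative combination of indicators of sets of size at least $s$. Call it *sparse* if it is nonnegative with fewer than $s$ nonzero entries. Every nonnegative vector is a smooth vector plus a sparse one: the smooth part is its truncation at its $s$-th largest entry, or zero if there is no such entry.

Let $b_v$ be the vector of expected lookup counts of procedure $v$ on the empty data base. It is zero, a unit vector, or a nonnegative combination of at most three earlier vectors $b_u$. This is where we use the fact that procedures ignore their callers.

We construct, in order, one smooth vector $z_v$ per procedure, with at most $3s$ nonzero entries, such that
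$$b_v=r_v+\sum_u c_{v,u}z_u,\qquad r_v\text{ sparse},\quad c_{v,u}\ge0 .$$
For a constant or a lookup, take $r_v=b_v$ and $z_v=0$. Otherwise, substitute the expressions for the earlier vectors. Their sparse parts combine into a vector with at most $3s$ nonzero entries, which we split as $z_v+r_v$.

For each $u$, now split the vector of coefficients of $z_u$, indexed by the $h$ queries, into smooth and sparse parts. The outer products of the smooth parts with the $z_u$ form $B_1$. Each sparse part contributes at most $3s^2$ entries to $B_2$, and the remainders of the $h$ queries contribute at most $hs$. ∎

**Proof of Theorem 1:** Fix a rule base satisfying Lemma 3.

A strategy can reach all $w^d$ intermediate predicates of its query, and then spend one reduction and one lookup per relevant base predicate. This takes at most $w^d+4n(0.64)^d\le n^{1-\delta}$ steps. PROLOG takes at most $w^d+4n$ steps. This proves (a).

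For (b), run the program with the same coins on the data bases $\emptyset$ and $\{f\}$, where $f\in A(q)$. The runs agree unless the first looks up $f$. Their probabilities of returning "Yes" differ by at least $1/3$, so $B(q,f)\ge1/3$.

The data base is empty with probability at least $1/2$, so the entries of $B$ sum to at most $2hn^{1-\varepsilon\delta}$. By Lemma 3(ii), at most a fraction $3\tau$ of the weight of $B_1$ lies on hard pairs. The number of hard pairs at which $B_2$ vanishes is therefore at most
$$18\tau h n^{1-\varepsilon\delta}=18\,hne^{-d}\big(\tfrac23e^{0.36}\big)^{\varepsilon d}\le hne^{-d}/4$$
for large $d$, since $\frac23e^{0.36}<1$. By Lemmas 3(i) and 4,
$$hs+3s^2S\ge hne^{-d}/4 .$$
Both $s$ and $e^d$ are $O(n^{\varepsilon/6})$. So $S=\Omega(hn^{1-\varepsilon/2})$, which is at least $hn^{1-\varepsilon}$ for large $d$. ∎

### 3.2 A Separate Strategy for Each Query

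We now supply every query with its own strategy, at no charge for finding or storing it. Only the rules are counted.

**Theorem 2.** *There are constants $c,\delta>0$ such that, for infinitely many $n$, some rule base with $n$ rules has the following properties, for parameters $k$ and $r\ge n^\delta$.*

*(a) Every query has $\Theta(k)$ relevant base predicates, and the rote table has at least $n^{1+\delta}$ rules.*

*(b) Every query has a complete strategy of $O(kr)$ steps, and one of $O(k)$ steps once its direct rules are added.*

*(c) If $h$ of the queries have complete strategies of expected cost at most $ckr$ in a sound rule base $H$, then $H$ has at least $chk$ rules.*

We first build a graph with long derivations that resist invented predicates. This uses the test-function method of [Bernstein et al., 2026], and Lemma 5(i)–(iii) adapts their argument. The new steps are to divide these derivations into classes, to glue copies of the graph so that they account for nearly all of a query's lookups, and to prevent sharing between copies.

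**Start with a Rigid Graph:** Let $r$ be a large integer. The *grid* has vertices $(t,\lambda,x)$, with $0\le t\le r$, *lane* $\lambda\in[r]$, and $x\in[2r^2]^3$. An arc joins $(t,\lambda,x)$ to $(t+1,\lambda,x')$ if $x'$ is obtained by adding a number in $[r]$ to coordinate $t\bmod3$ of $x$.

Let $n_i(t)$ count the times $0\le t'<t$ with $t'\equiv i\pmod 3$. The $r^9$ *lines* are the sequences
$$L(t)=x_0+\big(n_0(t)\nu_0,\;n_1(t)\nu_1,\;n_2(t)\nu_2\big),\qquad x_0\in[r^2]^3,\ \nu\in[r]^3 .$$

For a grid arc $e$, let $\mu(e)$ list, modulo $M=r^{10}$, all monomials of degree at most 4 in the thirteen numbers $\lambda,x,x',n_i(t),n_i(t+1)$. These lists lie in an additive group $Z=\mathbb Z_M^{D}$, with $D$ constant. The graph $G$ consists of:

- an *inner* vertex $(b,z)$ for each grid vertex $b$ and $z\in Z$;
- an arc from $(b,z)$ to $(b',z+\mu(e))$ for each grid arc $e=(b,b')$;
- *sources* $(x,z)$, with arcs to $((0,\lambda,x),z)$ for all $\lambda$;
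- *sinks* $(x,z)$, with arcs from $((r,\lambda,x),z)$ for all $\lambda$.

Put $g=r^9|Z|$. Then $G$ has $r+3$ layers and at most $9g$ arcs. A source-to-sink path is determined by its *trace* in the grid together with either endpoint. It is *canonical* if its trace follows a line.

For a line $L$, and a canonical path $P$ following $L$ in lane $\lambda_P$, define
$$d_L(e)=|x-L(t)|^2+|x'-L(t+1)|^2,\qquad d_P(e)=d_L(e)+(\lambda-\lambda_P)^2 .$$
The functions $d_L$, $d_P$ and $d_Pd_{P'}$ are our *tests*. Each is nonnegative and is an integer combination of the listed monomials. So its sum along a path's trace is, modulo $M$, a linear function of $z(\text{sink})-z(\text{source})$. Its sum along one or two traces is $O(r^9)<M$, and therefore vanishes if it vanishes modulo $M$.

Write $\phi_L:Z\to\mathbb Z_M$ for the linear function belonging to $d_L$. A *class* is a pair $i=(L,\gamma)$ with $\gamma\in\mathbb Z_M$. Its sources $U_i$ are the $(L(0),z)$, and its sinks $V_i$ are the $(L(r),z)$, with $\phi_L(z)=\gamma$. There are at most $g$ classes, and $\sum_i|U_i|=\sum_i|V_i|=g$. Each canonical path has one class, determined by its line and its source.

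**Lemma 5.**

*(i) A canonical path is the only path between its endpoints.*

*(ii) Any two common vertices of two distinct canonical paths are at most three layers apart.*

*(iii) If, in a nonempty family of canonical paths, every source reaches every sink, then the paths have a common vertex.*

*(iv) The paths from $U_i$ to $V_i$ are exactly the canonical paths of class $i$. Each vertex of $U_i\cup V_i$ lies on $r$ of them, one per lane, and these meet nowhere else.*

*Proof.* (i) The test $d_P$ sums to zero on any path with the endpoints of $P$.

(ii) By (i), the common vertices form a subpath. Three consecutive inner arcs determine $\nu$, and then the whole path. So the subpath has at most two inner arcs and one end arc.

(iii) Take two members $P,P'$. Let $Q$ run from the source of $P$ to the sink of $P'$, and $Q'$ from the source of $P'$ to the sink of $P$. The total change in $z$ along $Q$ and $Q'$ equals that along $P$ and $P'$. The test $d_Pd_{P'}$ then shows that each arc in the trace of $Q$ lies in the trace of $P$ or of $P'$.

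If the lanes of $P$ and $P'$ differ, $Q$ has the trace of one of them. It then equals that path, so $P$ and $P'$ share an endpoint.

If the lanes agree, the trace of $Q$ starts on that of $P$ and ends on that of $P'$. It can switch only where the two lines meet. The times at which they meet form an interval, since this is true in each coordinate. So the trace of $Q$ follows $P$ up to some time, and $P'$ from that time on. The vertex of $Q$ at that time lies on both paths.

Now take three members. Choose a vertex in each pairwise intersection, and order these vertices by layer. One path contains the first and the last, and the other two paths join these through the middle vertex. By (i), the middle vertex lies on all three. So a fixed member meets the others in pairwise intersecting subpaths, and these have a common vertex.

(iv) The test $d_L$ sums to zero on any path from $U_i$ to $V_i$. Conversely, following $L$ in any lane preserves $\phi_L(z)$. Paths in different lanes share no inner vertex, and by (i) they cannot share both endpoints. ∎

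**Make the Canonical Derivations Typical:** A source of $G$ also reaches many sinks along noncanonical paths. We glue copies of $G$ so that, for each query, these sinks collapse to few base predicates while its canonical sinks stay distinct.

Take a sufficiently large multiple $\ell=\Theta(\log r)$ of 40, with $\Lambda:=2^{\ell/40}\ge g$. Give each class $i$ a set $J_i\subseteq[\ell]$ of size $\ell/2$, such that:

- **(J1)** $|J_i\setminus J_{i'}|\ge\ell/5$ whenever $i\ne i'$;
- **(J2)** for any eight classes, the intersection of their sets and the complement of their union each have size at most $\ell/40$.

To obtain these sets, pair off the coordinates, and let each class pick one coordinate of each pair at random. The sizes above are then binomial, with means $\ell/4$ and $\ell/256$. Each of the $O(g^8)$ conditions fails with probability $e^{-\Omega(\ell)}$.

Form $\mathcal C\subseteq\{0,1\}^\ell$ by keeping each point independently with probability $\Lambda^{-2}$. For each class $i$, each $u\in U_i\cup V_i$ and each $a\in\{0,1\}^\ell$, independently turn on a *switch* $(i,u,a)$ with probability $r^{-1/4}$. The rule base $KB$ contains a disjoint copy $G_a$ of $G$ for each $a\in\mathcal C$, together with the following nodes.

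- There is a query $(i,u,\alpha)$ for each $u\in U_i$ and $\alpha\in\{0,1\}^{J_i}$. It has an arc to $u$ in $G_a$ whenever $a$ extends $\alpha$ and the switch $(i,u,a)$ is on.
- There is a base predicate $(i,v,\beta)$ for each $v\in V_i$ and $\beta\in\{0,1\}^{[\ell]\setminus J_i}$. It has an arc from $v$ in $G_a$ whenever $a$ extends $\beta$ and the switch $(i,v,a)$ is on.

A *main pair* consists of a query and a relevant base predicate of the same class. It is joined by one canonical path $P$, in the copy $a=(\alpha,\beta)$. Conversely, $P$ and $a$ determine the pair.

Put $k=\Lambda^{18}\sqrt r$. For a sufficiently large constant $\kappa$, the following hold with probability tending to 1.

- **(P1)** $|\mathcal C|\le2\Lambda^{38}$, and every query has between $k/2$ and $2k$ main pairs.
- **(P2)** No subcube of dimension at most $\ell/40$ contains $\kappa$ points of $\mathcal C$.
- **(P3)** Take $\kappa$ queries and $\kappa$ base predicates of one class, with either all the $\alpha$'s distinct or all the $\beta$'s distinct. Then one of these queries fails to reach one of these base predicates.

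Indeed, the number of main pairs of a query is a sum of $\Lambda^{20}$ independent terms in $[0,r]$, with total mean $k$. So (P1) follows from Chernoff bounds. Property (P2) fails with probability at most $3^\ell\Lambda^{-\kappa}$. A violation of (P3) needs $\kappa^2$ distinct switches to be on: source switches if the $\beta$'s are distinct, and sink switches if the $\alpha$'s are. So (P3) fails with probability at most $r^{O(\kappa)-\kappa^2/4}$.

Fix such an outcome. By (J1), a query reaches at most $g\,2^{\ell/2-\ell/5}\le\Lambda^{13}=o(k)$ base predicates of other classes. There are $g\Lambda^{20}$ queries, and $n\le 11g|\mathcal C|=O(g\Lambda^{38})$ rules. So the rote table has $\Omega(n\sqrt r)$ rules, while $r\le n\le r^{O(1)}$. Every derivation has $r+4$ arcs. This proves (a) and (b).

**Can Invented Predicates Help?** To prove (c), let $H$ be sound, with $S$ rules. Suppose that $h$ queries have complete strategies in $H$ of length at most $kr/(16\kappa)$. For each main pair of these queries, fix a simple path in $H$ that uses only reductions from the query's strategy. Call it the pair's *route*. A route inherits the class, the canonical path and the copy of its pair.

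Suppose the routes of $(q,f)$ and $(q',f')$ share a node $w$. By soundness, $q$ reaches $f'$ in $KB$. So the source named in $q$ reaches the sink named in $f'$ in $G$. By Lemma 5(iii), the canonical paths of all routes through $w$ have a common vertex. Fix one, and call it $\pi(w)$. For a base predicate $w=(i,v,\beta)$, choose $\pi(w)=v$.

For a class $i$, call a node of $H$:

- *upper* if it reaches base predicates of class $i$ with at least $\kappa$ distinct $\beta$'s;
- *lower* if it is reached by queries of class $i$ with at least $\kappa$ distinct $\alpha$'s.

By (P3) and soundness, no node is both. On a route of class $i$, the upper nodes form a prefix. This prefix includes the query, which reaches at least $k/(2r)$ values of $\beta$. It excludes the final base predicate.

Let $w_0$ be the last upper node of the route. Let $w_m$ be the first lower node, or the final node if there is none. The segment $w_0,w_1,\dots,w_m$ is the route's *core*. Call a route with canonical path $P$ *exceptional* if at least one of the following holds:

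1. some core arc is used only by routes whose canonical path is $P$;
2. $\pi(w_1)$ is not the source of $P$;
3. $\pi(w_m)$ is not the sink of $P$.

**Lemma 6.** *At most $15\kappa^2S$ routes are exceptional.*

*Proof.* We charge each exceptional route to an arc.

In case 1, charge the arc in question. All routes through it have the same $P$, and hence the same class. Its tail is not lower and its head is not upper. So these routes have at most $\kappa^2$ possible copies $(\alpha,\beta)$, and the arc receives at most $\kappa^2$ such charges.

In case 2, charge $(w_0,w_1)$. Suppose this arc is charged by a route from $(i,u,\alpha)$. Choose $\kappa$ distinct values of $\beta$ witnessing that $w_0$ is upper. By soundness, the $\kappa$ points $(\alpha,\beta)$ lie in $\mathcal C$.

If a query $(i',u',\alpha')$ also reaches $w_0$, then soundness forces each of these $\beta$'s to agree with $\alpha'$ on $J_{i'}\setminus J_i$. So the $\kappa$ points agree on $J_i\cup J_{i'}$. By (J2) and (P2), queries of at most seven classes reach $w_0$.

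Within a class that charges the arc, fewer than $\kappa$ queries reach $w_0$, by (P3). Fewer than $\kappa$ values of $\beta$ occur, as $w_1$ is not upper. Finally, at most one charged route has a given query and a given $\beta$. For if there were two, their canonical paths would meet only at their source, by Lemma 5(iv), and $\pi(w_1)$ would be that source. So the arc receives at most $7\kappa^2$ such charges.

In case 3, $w_m$ is not a base predicate, by the choice of $\pi$. So it is lower. Charge $(w_{m-1},w_m)$, and repeat the argument with all arcs reversed, using the intersection bound in (J2). At most seven classes occur among the base predicates that $w_m$ reaches. Each charging class has fewer than $\kappa$ such predicates, and fewer than $\kappa$ values of $\alpha$. Two charged routes with the same base predicate and the same $\alpha$ would force $\pi(w_m)$ to be their sink. This gives at most $7\kappa^2$ further charges. ∎

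**The Remaining Routes Are Long and Nearly Disjoint:** Take a route that is not exceptional. Each core arc is shared with a route that has a different canonical path. By Lemma 5(ii), $\pi$ moves by at most three layers along each such arc. It moves from the source at $w_1$ to the sink at $w_m$. So at least $\lfloor r/3\rfloor\ge r/4$ nodes $w$ after $w_1$ have an inner vertex as $\pi(w)$.

Such a node lies on fewer than $\kappa$ routes from the same query. Indeed, $\pi(w)$ determines their lane, and hence their canonical path. And $w$ is not upper, so they have fewer than $\kappa$ values of $\beta$.

Consequently, a query with $j$ unexceptional routes needs at least $jr/(4\kappa)$ reductions. Our bound on strategy length gives $j\le k/4$. By (P1), each of the $h$ queries then has at least $k/4$ exceptional routes. Lemma 6 yields
$$S\ge hk/(60\kappa^2).$$
Take $c=1/(60\kappa^2)$. A strategy of expected cost at most $ckr$ has length at most $2ckr\le kr/(16\kappa)$. This proves (c), and with it Theorem 2. ∎

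## 4 Conclusions

This section interprets the two bounds, and then lists what they leave open.

**Tie to EBL Systems:** The theorems concern what a learner can output, so they apply whatever its training data or computing power.

- In the worst case, better selection of rules cannot solve the utility problem. On our knowledge bases, within the respective models, there is no small and effective rule set to select.
- Honoring decisions made at subgoals can cost a polynomial factor, even when every derivation has only two arcs.
- A little context does not repair this. If $n^{1+\varepsilon}$ procedures each receive $b$ bits from their callers, they unfold into a shared program of size $2^bn^{1+\varepsilon}$. Meeting the threshold of Theorem 1 on all queries then requires $b\ge(1-2\varepsilon)\log_2n$, which is almost enough to name the query.
- Finding optimal strategies is NP-hard [Greiner, 1991], but that is not the only obstacle. Theorem 2 holds when the strategies are free.

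**Extensions:** Both constructions are probabilistic, and both exponents $\delta$ are small. Theorem 1 does not cover tabling. Theorem 2 does, since a tabled run of a disjunctive rule base is a strategy, but its size bound is $n^{1+\delta}$ rather than nearly quadratic. It also excludes conjunctive learned rules, and lookups of subgoals that have not been generated. We do not know whether one theorem can combine the strengths of both.

**Results:** Section 2 modeled two ways to serve many queries from one redundant knowledge base. Subsection 3.1 showed that a shared program can need nearly quadratic size to avoid a polynomial slowdown. Subsection 3.2 showed that, with separate strategies and invented predicates, rote storage can still be optimal up to a constant factor among disjunctive rule bases.

## References

[Bernstein et al., 2026] A. Bernstein, H. Fleischmann, B. Haeupler, G. Hoppenworth and T. Saranurak. Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043.

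[Find et al., 2016] M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto and J. Korhonen. Separating OR, SUM, and XOR circuits. *Journal of Computer and System Sciences* 82.

[Gratch and DeJong, 1992] J. Gratch and G. DeJong. COMPOSER: A probabilistic solution to the utility problem in speed-up learning. *AAAI-92*.

[Greiner, 1991] R. Greiner. Finding optimal derivation strategies in redundant knowledge bases. *Artificial Intelligence* 50.

[Greiner and Likuski, 1989] R. Greiner and J. Likuski. Incorporating redundant learned rules: A preliminary formal analysis of EBL. *IJCAI-89*.

[Hesse, 2003] W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA 2003*.

[Jukna and Sergeev, 2013] S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Foundations and Trends in Theoretical Computer Science* 9.

[Klauck, 2010] H. Klauck. A strong direct product theorem for disjointness. *STOC 2010*.

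[Minton, 1988] S. Minton. Quantitative results concerning the utility of explanation-based learning. *AAAI-88*.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

[Razborov, 1992] A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106.

[Sauer, 1972] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A* 13.

[Unruh, 2007] D. Unruh. Random oracles and auxiliary input. *CRYPTO 2007*.
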